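\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Rot}{\mathcal{R}}

\title{\LARGE \bf Globally Convergent Attitude and Bias Filters of Minimal Dimension on the Special Orthogonal Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many states a filter for attitude and gyro bias on $SO(3)$ needs, and shows that global convergence adds nothing to the count. We assume a known bound on the angular velocity, arbitrary positive definite weights, and either matrix measurements or at least two non-collinear constant reference vectors. We construct a smooth system on $\mathbb{R}^{27}$, the dimension of the multiplicative extended Kalman filter (MEKF), which on noise-free data converges from every initial state, for every bias, and coincides with the MEKF after a finite time. The same construction gives a smooth globally convergent observer with only six states. Next, among estimators whose memory depends continuously on the data, we show that following the minimum-energy estimate to within $O(\sigma^{k+1})$, under noise of small amplitude $\sigma$, takes exactly $\binom{k+7}{6}-1$ states for each $k\geq1$. Globally convergent filters attain this count. Thus, no curvature correction improves on the order of the MEKF, and the next order requires 83 states. Lastly, every continuously differentiable filter with at most 26 states that is exact on noise-free data has, along some motion, a linearized mean-square error exceeding that of the MEKF by a fixed amount.
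\end{abstract}

\section{Introduction}

Attitude estimators that use a rate gyro must also estimate its bias, and the available algorithms differ widely in size. The nonlinear complementary filter \cite{mahony} has six states and converges almost globally. The multiplicative extended Kalman filter (MEKF) \cite{lms} adds the 21 entries of a covariance matrix, for a total of 27 states. The invariant \cite{barrau}, equivariant \cite{fornasier} and second-order minimum-energy \cite{zamani} filters have the same size as the MEKF. They differ from it in their error coordinates and curvature correction terms.

Convergence from every initial condition has so far required more states, or jumps. The topology of $SO(3)$ rules it out for a smooth observer whose state contains a rotation matrix \cite{bhat}. The known remedies replace the rotation by six or more unconstrained variables \cite{batista,martin}, use hybrid dynamics \cite{berkane}, or run a complete auxiliary observer ahead of the MEKF \cite{stovner}. The almost global results for the MEKF itself concern unbiased gyros or constant gains \cite{jensen}.

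Aslam, Haydar and Akhtar \cite{aslam} proposed to avoid a second stage by correcting the gain and Riccati equations of the MEKF. Their analysis assumes bounds on the covariance, and it excludes half-turn errors without showing that these are avoided at later times. In their simulations, the corrections cost some steady-state accuracy. Their work raises three questions. Can a smooth filter of the size of the MEKF converge globally with no loss of accuracy? Can a smaller filter be as accurate? Can better corrections raise the order of accuracy?

This paper answers yes to the first question and no to the other two, for full attitude information and a known bound on the angular velocity. Theorem~\ref{thm:global} makes the MEKF, a fixed-gain observer, and filters of every higher order globally convergent without adding a state. The attitude and the bias are stored together in two vectors, whose orthonormal factor is the attitude and whose Gram matrix encodes the bias. Theorem~\ref{thm:order} finds, for every $N\geq6$, the exact order in the noise amplitude to which an estimator with $N$ continuous states can follow Mortensen's minimum-energy estimate \cite{mortensen}. Theorem~\ref{thm:mse} shows that the MEKF is also minimal in terms of linearized mean-square error.

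Several ingredients have precedents. Taylor truncations of Mortensen's value function appear in \cite{zamani,krener15,breiten}, and finite recursions for stochastic small-noise expansions in \cite{kurisaki}. Lie algebraic methods have long been used to study exact finite-dimensional filters \cite{hijab,hms}, and \cite{emerson} bounds the dimension of approximate quantum filters through the rank of a linear response. Topological lower bounds for continuous encodings come from nonlinear approximation theory \cite{devore}. Extending a change of observer coordinates to the whole space, and uniting local with global observers, are the themes of \cite{bernard} and \cite{astolfi}. To the best of our knowledge, the state counts obtained here, and their attainment by globally convergent filters, are new.

Section~\ref{sec:prelim} collects notation and three classical facts, and Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:filters} presents the filters and their stability analysis. Section~\ref{sec:min} proves that they are minimal. Two technical proofs are deferred to the Appendix.

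\section{Preliminaries}\label{sec:prelim}

We write $v^\times w=v\times w$ and $\langle v\rangle=\sqrt{1+|v|^2}$. For $|e|<2$, let $\Rot(e)$ be the rotation whose axis $\alpha$ and angle $\theta$ satisfy $e=2\sin(\theta/2)\alpha$. This map inverts the error vector $e_R$ used in \cite{aslam}. Define
\[
E(e)=\sqrt{1-|e|^2/4}\;I+\tfrac12e^\times .
\]
For $M=\Rot(e)$, the quaternion kinematics gives
\begin{equation}
\dot M=Mv^\times-w^\times M\iff \dot e=Ev-E^\top w. \label{eq:kin}
\end{equation}
The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on time, on the noise level, or on the signals. For a convex function, a dot denotes the one-sided derivative along the motion.

We use the following facts.

(F1) Suppose a family of smooth vector fields on an $n$-manifold generates a Lie algebra of rank $n$ at a point $x$. Then there are members $f_1,\dots,f_n$ such that $(t_i)\mapsto e^{t_nf_n}\cdots e^{t_1f_1}x$ has rank $n$ at some point with all $t_i>0$ \cite{krener74}.

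(F2) A continuous map from an $n$-dimensional box to a manifold of dimension less than $n$ takes equal values at two points on opposite faces. Otherwise, a fine closed cover of the image in which no $n+1$ sets meet would pull back to a cover that contradicts Lebesgue's covering theorem \cite{hw}.

(F3) The quadratic forms on $\mathbb{R}^{2n}$ act irreducibly, by Poisson brackets, on the homogeneous polynomials of each degree. That is, the symmetric powers of the standard representation of $\mathfrak{sp}(2n)$ are irreducible \cite{fh}.

\section{Problem Formulation}\label{sec:problem}

As in \cite{aslam}, the state $x=(R,\beta)\in SO(3)\times\mathbb{R}^3$ obeys
\begin{equation}
\dot R=R\omega^\times,\quad \omega=\omega_m-\beta+B_1\delta_1,\quad \dot\beta=B_2\delta_2, \label{eq:plant}
\end{equation}
where $\omega_m$ is the gyro reading and $Q_i=B_iB_i^\top>0$. Put $Q=\diag(Q_1,Q_2)$ and $\dist(x,x')=|R-R'|+|\beta-\beta'|$. We consider two sensors, each with an exact output $\bar y(R)$ and a cost $\ell$.

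(M) \emph{Matrix measurements.} Here $y\in SO(3)$, $\bar y(R)=R$, and $\ell(R,y)=\frac12e^\top Q_3^{-1}e$, where $\Rot(e)=R^\top y$ and $Q_3>0$. This cost is smooth on all of $SO(3)$, since $ee^\top=M+M^\top+(1-\tr M)I$ for $M=\Rot(e)$.

(V) \emph{Vector measurements.} Here $\bar y_i(R)=R^\top\mathring y_i$, for constant unit vectors $\mathring y_i$ that are not all collinear, and $\ell(R,y)=\frac12\sum_iw_i|y_i-\bar y_i(R)|^2$ with $w_i>0$.

In both cases $\ell(R,y)$ is comparable to $|y-\bar y(R)|^2$, and
\begin{equation}
\ell\big(R\Rot(e),\bar y(R)\big)=\tfrac12e^\top C(R)e. \label{eq:C}
\end{equation}
The matrix $C>0$ equals $Q_3^{-1}$ for (M) and $\sum_iw_i(I-\bar y_i\bar y_i^\top)$ for (V). We write $\mathsf C=\diag(C,0)$. We also fix a smooth map $Y(y)\in SO(3)$, defined near the exact outputs, with $Y(\bar y(R))=R$. The identity serves for (M), and TRIAD for (V).

\begin{assumption}\label{as}
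The true angular velocity satisfies $|\omega|\leq W$ for a known $W>0$.
\end{assumption}

Assumption~\ref{as} is in force throughout. No bound on the bias or on any covariance is assumed. A \emph{record of size} $\sigma$ is a solution of \eqref{eq:plant} with measurable inputs, together with a measurable signal $y$, such that $|\delta_1|$, $|\delta_2|$ and $|y-\bar y(R)|$ never exceed $\sigma$. Its \emph{data} are $(\omega_m,y)$.

A \emph{minimum-energy estimate} $x^*(t)$ is the endpoint of a global minimizer of
\begin{equation}
\int_0^t\Big(\tfrac12|\delta_1'|^2+\tfrac12|\delta_2'|^2+\ell(R',y)\Big)d\tau \label{eq:cost}
\end{equation}
over all solutions $(R',\beta',\delta')$ of \eqref{eq:plant} with the given $\omega_m$. Both endpoints are free, and these candidate paths need not satisfy Assumption~\ref{as}.

\begin{proposition}\label{prop:loc}
For records of sufficiently small size $\sigma>0$ and all $t\geq1$, minimizers of \eqref{eq:cost} exist. Each stays within $K\sigma$ of the true state on $[0,t]$, and has cost at most $K\sigma^2$ on every interval of unit length.
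\end{proposition}

\begin{proof}
See Appendix~\ref{app:loc}.
\end{proof}

An \emph{$N$-state estimator} has, at each time $T$, a memory in a manifold of dimension at most $N$. The memory is a function of $x(0)$ and of the data before $T$. On uniformly bounded data, it is continuous with respect to $x(0)$, to $\omega_m$ in $L^1$, and to $y$ in the uniform norm. The estimate $\hat x(t)$ at any $t\geq T$ is an arbitrary function of $T$, $t$, this memory, and the data on $[T,t]$. Every locally Lipschitz differential equation with $N$ states whose solutions exist for all time is of this kind. The estimator may be time-varying and designed for a particular $\sigma$. Giving it access to $x(0)$ only strengthens the lower bounds.

We measure an estimator by
\begin{equation}
\mathcal E(\sigma)=\limsup_{t\to\infty}\ \sup\ \dist\big(\hat x(t),x^*(t)\big), \label{eq:E}
\end{equation}
where the supremum is over records of size $\sigma$ and over minimizers. Let $\mathcal E_N(\sigma)$ be the infimum of $\mathcal E(\sigma)$ over $N$-state estimators. The problem is to find the order of $\mathcal E_N(\sigma)$ and to attain it with a globally convergent filter. The answer involves the numbers
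\[
N_k=\tbinom{k+7}{6}-1=6,\ 27,\ 83,\ 209,\dots\quad(k=0,1,2,3,\dots).
\]

\section{Proposed Filters and Stability Analysis}\label{sec:filters}

\subsection{Filters of Order $k$}

With $\hat\omega=\omega_m-\hat\beta$ and $u=(u_R,u_\beta)$, consider
\begin{equation}
\dot{\hat R}=\hat R(\hat\omega+u_R)^\times,\qquad\dot{\hat\beta}=u_\beta. \label{eq:est}
\end{equation}
We give the state $(\hat R\Rot(e),\hat\beta+b)$ the moving coordinates $z=(e,b)$. By \eqref{eq:kin}, solutions of \eqref{eq:plant} satisfy the error equation of \cite[Proposition~1]{aslam},
\begin{equation}
\begin{split}
\dot e&=e\times\hat\omega+E(B_1\delta_1-b)-E^\top u_R,\\
\dot b&=B_2\delta_2-u_\beta .
\end{split}\label{eq:err}
\end{equation}
Let $\lambda=(p,q)$ be the costate and $\bar p=E(e)^\top p$. The Hamiltonian of \eqref{eq:cost} in these coordinates is
\begin{equation*}
\begin{split}
H={}&\hat\omega\cdot(p\times e)-\bar p\cdot b+\tfrac12\bar p^\top Q_1\bar p+\tfrac12q^\top Q_2q\\
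&-\ell(\hat R\Rot(e),y)-p^\top E^\top u_R-q\cdot u_\beta .
\end{split}
\end{equation*}
We write $\iota=|y-\bar y(\hat R)|$ for the size of the innovation, and
\[
g=-\partial_e\ell(\hat R\Rot(e),y)\big|_{e=0},\qquad
F=\begin{bmatrix}-\hat\omega^\times&-I\\0&0\end{bmatrix}.
\]

For $k\geq1$, let $\mathcal P_k$ be the space of polynomials $V=V_2+\dots+V_{k+1}$ in $z$, where $V_j$ is homogeneous of degree $j$. Its dimension is $N_k-6$. Write $V_2=\frac12z^\top\Pi z$ and $P=\Pi^{-1}$.

A \emph{filter of order $k$} has the state $(\hat R,\hat\beta,V)$ with $\Pi>0$. It prescribes $u$ and $\dot V$ as smooth functions of $(\hat R,V,\hat\omega,y)$, at least for small $\iota$. We require that the Taylor terms $\mathcal D_j$ of the defect $\mathcal D=\dot V+H(z,\nabla V)$ satisfy, locally uniformly,
\begin{equation}
\mathcal D_j=O(\iota^{k+2-j}),\qquad1\leq j\leq k+1. \label{eq:order}
\end{equation}

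The linear term is $\mathcal D_1=g\cdot e-z^\top\Pi u$. Hence, one such filter, which we call $\mathcal F_k$, is
\[
u=P(g,0),\qquad\dot V=-[H(z,\nabla V)],
\]
where the bracket keeps the Taylor terms of degrees $2$ to $k+1$.

When $\iota=0$, every filter of order $k$ has $u=0$ and
\begin{align}
\dot V&=-\big[\hat\omega\cdot(p\times e)+h\big]_{\lambda=\nabla V},\label{eq:lock}\\
h&=-\bar p\cdot b+\tfrac12\bar p^\top Q_1\bar p+\tfrac12q^\top Q_2q-\tfrac12e^\top C(\hat R)e.\nonumber
\end{align}
The quadratic part of \eqref{eq:lock} is the Riccati equation
\begin{equation}
\dot P=FP+PF^\top+Q-P\mathsf CP. \label{eq:ric}
\end{equation}
Thus, order one means that $u=P(g,0)+O(\iota^2)$ and that \eqref{eq:ric} holds up to $O(\iota)$. The MEKF and the generalized MEKF of \cite{aslam} both have order one.

For $k=0$ we use fixed gains. Let $\Pi_0=\left[\begin{smallmatrix}2I&I\\I&I\end{smallmatrix}\right]$. Since $2z^\top\Pi_0Fz\leq-|b|^2+(|\hat\omega|+2)^2|e|^2$, there is $\kappa_1>0$ such that
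\begin{equation}
\Pi_0F+F^\top\Pi_0\leq-I+2\kappa_1\mathsf C\quad\text{for }|\hat\omega|\leq W+2. \label{eq:Pi0}
\end{equation}
The filter of order zero, $\mathcal F_0$, is \eqref{eq:est} with $u=\kappa_1\Pi_0^{-1}(g,0)$. For it we set $\Pi\equiv\Pi_0$.

\subsection{Local Stability and Accuracy}

We represent $V$ by the coordinates
\[
\zeta=(\Pi-I,\hat V_3,\dots,\hat V_{k+1}),\qquad\hat V_j(z)=V_j(\Pi^{-1/2}z),
\]
and write their dynamics as $\dot\zeta=f_\zeta$. The next result takes the place of the usual assumption of bounded covariance.

\begin{proposition}\label{prop:trap}
For a filter of order $k\geq1$, there are $\eta\in(0,\frac12)$ and a convex, positively homogeneous function $\Gamma(\zeta)$, positive for $\zeta\neq0$, such that $\Pi>0$ on $\{\Gamma\leq1+\eta\}$ and
\[
\dot\Gamma\leq-\eta\quad\text{if }|\Gamma-1|\leq\eta,\ |\hat\omega|\leq W+2,\ \iota\leq\eta .
\]
\end{proposition}

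\begin{proof}
See Appendix~\ref{app:trap}.
\end{proof}

For $k=0$ there is no $\zeta$, and we put $\Gamma\equiv0$.

\begin{proposition}\label{prop:acc}
Consider a filter of order $k\geq0$, and let $z$ be the coordinates of the true state. Suppose that $\Gamma\leq1$ at time $t_0$, and that $|z(t_0)|$ and $\sigma$ are sufficiently small. Then $\Gamma\leq1$ for all $t\geq t_0$, and
\begin{equation}
|z(t)|\leq K\big(e^{-c(t-t_0)}|z(t_0)|+\sigma\big). \label{eq:iss}
\end{equation}
Moreover, for $\sigma>0$, and with the supremum in \eqref{eq:E} taken over such solutions, $\mathcal E(\sigma)\leq K\sigma^{k+1}$.
\end{proposition}

\begin{proof}
We have $\iota=O(|e|+\sigma)$ and $g=Ce+O(|e|^2+\sigma)$. Suppose that $\Gamma\leq1$, $|\hat\omega|\leq W+2$, and that $|e|$ and $\sigma$ are small. For $k\geq1$, by \eqref{eq:err} and \eqref{eq:ric}, the leading part of the derivative of $z^\top\Pi z$ is $-z^\top(\Pi Q\Pi+\mathsf C)z$. For $k=0$, it is at most $-|z|^2$ by \eqref{eq:Pi0}. Therefore, for $b$ of any size,
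\begin{equation}
\tfrac{d}{dt}z^\top\Pi z\leq-c|z|^2+K(|e|+\sigma)|z|^2+K\sigma|z|. \label{eq:lyap}
\end{equation}
While $z$ and $\sigma$ are small, $\hat\omega=\omega+b-B_1\delta_1$ has norm at most $W+1$, and Proposition~\ref{prop:trap} keeps $\Gamma\leq1$. Then \eqref{eq:lyap} keeps $z$ small and gives \eqref{eq:iss}. With Proposition~\ref{prop:loc}, this settles the case $k=0$.

Let $k\geq1$. After a time $t_1$, common to all the solutions, $z$, $\iota$ and $u$ are $O(\sigma)$. Fix $t\geq t_1+1$ and a minimizer of \eqref{eq:cost}. By Proposition~\ref{prop:loc}, its coordinates $z^*$ are $O(\sigma)$ on $[t_1,t]$. They satisfy
\[
\dot z^*=H_\lambda,\qquad\dot\lambda=-H_z,\qquad\lambda(t)=0,
\]
with $\delta_1'=B_1^\top\bar p$ and $\delta_2'=B_2^\top q$. Hence, $\lambda$ is $O(\sigma)$ in $L^2$ on each unit interval. Since $|\dot\lambda|\leq K(|\lambda|+|\lambda|^2+\sigma)$, it is $O(\sigma)$ pointwise.

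Put $r=\lambda-\nabla V(z^*)$. Differentiating, with all terms evaluated at $z^*$, we obtain
\begin{equation*}
\begin{split}
\dot r={}&-\nabla\mathcal D-\big(H_z(\lambda)-H_z(\nabla V)\big)\\
&-\nabla^2V\big(H_\lambda(\lambda)-H_\lambda(\nabla V)\big).
\end{split}
\end{equation*}
By \eqref{eq:order}, $\nabla\mathcal D(z^*)=O(\sigma^{k+1})$. Consequently,
\begin{equation}
\dot r=-\big(F^\top+\Pi Q+O(\sigma)\big)r+O(\sigma^{k+1}). \label{eq:r}
\end{equation}
Together with \eqref{eq:ric}, this gives
\[
\tfrac{d}{dt}r^\top Pr\leq-r^\top(Q+P\mathsf CP)r+K\sigma|r|^2+K\sigma^{k+1}|r|.
\]
Thus, $|r(t)|\leq K(\sigma^{k+1}+\sigma e^{-c(t-t_1)})$. At the final time, $r=-\nabla V(z^*)=-\Pi z^*+O(|z^*|^2)$, so that $|z^*(t)|\leq K|r(t)|$.
\end{proof}

\subsection{Global Convergence Without Additional States}

\begin{theorem}\label{thm:global}
Suppose that Assumption~\ref{as} holds, with sensor (M) or (V). Fix any filter of order $k\geq0$, for instance $\mathcal F_0$ or the MEKF. There are a smooth time-invariant system on $\mathbb{R}^{N_k}$, driven by $(\omega_m,y)$, and a diffeomorphism $\mathcal T$ from the state space of the given filter onto an open subset of $\mathbb{R}^{N_k}$, with the following properties.

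(i) For every noise-free record and every initial state in $\mathbb{R}^{N_k}$, the solution exists for all time. After a finite time it is the image under $\mathcal T$ of a solution of the given filter. The estimation error tends to zero exponentially, at a rate independent of the record and the initial state.

(ii) For every compact set of initial plant and filter states, there are $T,\sigma_1>0$ such that, for all records of size at most $\sigma_1$, the solution is, for $t\geq T$, the image of a solution of the given filter to which Proposition~\ref{prop:acc} applies.
\end{theorem}

\begin{proof}
\emph{Coordinates.} Identify $s\in\mathbb{R}^3$ with a symmetric $2\times2$ matrix $[s]$, and let $J$ consist of the first two columns of the $3\times3$ identity. The map
\[
\Theta_0(a,s)=\Rot(a)^\top J(I+[s])\in\mathbb{R}^{3\times2}
\]
has the invertible derivative $(a,s)\mapsto J[s]-a^\times J$ at the origin. Cutting off its nonlinear part outside a small ball gives a global diffeomorphism $\Theta:\mathbb{R}^6\to\mathbb{R}^{3\times2}$. It is affine outside a compact set, and equals $\Theta_0$ for $|a|,|s|\leq d$, where $d>0$ is small.

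Let $\phi(\hat\beta)=d\hat\beta/\langle\hat\beta\rangle$, which maps $\mathbb{R}^3$ onto $\{|s|<d\}$. Define
\[
\mathcal T(\hat R,\hat\beta,V)=\big(\hat RJ(I+[\phi(\hat\beta)]),\ \zeta\big).
\]
By the polar decomposition, $\mathcal T$ is a diffeomorphism onto an open set.

The new state is $(\xi,\zeta)\in\mathbb{R}^{3\times2}\times\mathbb{R}^{N_k-6}$. With $Y=Y(y)$, put $(a,s)=\Theta^{-1}(Y^\top\xi)$. When $|a|\leq d$ and $|s|<d$, the estimates encoded in $\xi$ are $\hat R=Y\Rot(a)^\top$ and $\hat\beta=\phi^{-1}(s)$.

\emph{The filter.} Let $\varsigma:[0,\infty]\to[0,1]$ be smooth, zero on $[0,1]$ and one on $[2,\infty]$. Put $\vartheta=|\phi^{-1}(s)|/(\Lambda\langle\omega_m\rangle)$ for $|s|<d$, and $\vartheta=\infty$ otherwise. Define
\begin{align*}
\mu_a&=\varsigma(|a|/\theta),&\chi_a&=1-\varsigma\big(|a|/(2\theta)\big),\\
\mu_s&=\varsigma(\vartheta),&\chi_s&=1-\varsigma\big(\vartheta/(2+4W)\big).
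\end{align*}
Let $\chi_\zeta\in[0,1]$ be smooth, equal to one on $\{\Gamma\leq1\}$, and supported in $\{\Gamma<1+\eta\}$. Put $\chi=\chi_a\chi_s\chi_\zeta$ and
\[
\bar\omega=\omega_m-\chi_s\hat\beta,\quad\kappa=\kappa_0\langle\omega_m\rangle,\quad L=-\Pi_{22}^{-1}\Pi_{21}.
\]
Let $\nu$ be a smooth function of $\bar\omega$, with $|\nu|\leq W+2$ and $\nu=\bar\omega$ for $|\bar\omega|\leq W+1$. The system is
\begin{equation}
\begin{split}
\dot\xi&=Y\big(D\Theta(a,s)(f_a,f_s)+\bar\omega^\times Y^\top\xi\big),\\
\dot\zeta&=\chi f_\zeta-(1-\chi_\zeta)\zeta,\\
f_a&=\chi\big(a\times\nu-E(a)^\top u_R\big)-\kappa\mu_aa,\\
f_s&=\chi D\phi(\hat\beta)(u_\beta+\kappa\mu_aLa)-\kappa\mu_ss .
\end{split}\label{eq:glob}
\end{equation}
Here $u$ and $f_\zeta$ are those of the given filter, with $\nu$ in place of $\hat\omega$. A term is zero wherever its cutoff vanishes, so that \eqref{eq:glob} is smooth.

We take $\Lambda$ to be $W+3$ times the largest condition number of $\Pi$ on $\{\Gamma\leq1\}$. We then choose $\theta<d/4$ small, and lastly $\kappa_0\geq1$ large.

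Suppose that $\chi=1$, $\mu_a=\mu_s=0$ and $\nu=\hat\omega$. Substituting \eqref{eq:kin} in \eqref{eq:glob} then gives, for arbitrary data,
\[
\dot\xi=\hat R(\hat\omega+u_R)^\times J(I+[s])+\hat RJ[D\phi\,u_\beta].
\]
This is the given filter in the coordinates $\mathcal T$. These conditions hold whenever $\Gamma\leq1$ and $|z|$ and $\sigma$ are small.

Now let the record be noise-free, so that $Y=R$. With $\bar b=\beta-\chi_s\hat\beta$, we have
\begin{equation}
(\dot a,\dot s)=(f_a,f_s)+D\Theta^{-1}\big(\bar b^\times\Theta(a,s)\big). \label{eq:as}
\end{equation}
Since $|\beta|\leq|\omega_m|+W$, the last term is at most $K\langle\omega_m\rangle(1+|a|+|s|)$, where $K$ is independent of $\kappa_0$. For $|a|,|s|\leq d$, it equals $(-E(a)\bar b,0)$.

\emph{Step 1.} Let $\Upsilon=\max\{|a|/(2\theta),|s|/d\}$, and suppose that $\Upsilon\geq1$. If the first entry attains the maximum, then $\mu_a=1$. If the second does, then $\mu_s=1$ and $\chi=0$. In either case, \eqref{eq:as} gives
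\[
\dot\Upsilon\leq(K-\kappa_0)\langle\omega_m\rangle\Upsilon\leq-\Upsilon .
\]
Also, $\dot\zeta=-\zeta$ for $\Gamma\geq1+\eta$. Thus, solutions are bounded, and after a finite time $|a|\leq2\theta$ and $|s|\leq d$ hold permanently. From then on, $\chi_a=1$ and $\dot s=f_s$.

\emph{Step 2.} The constant $m=\langle\beta\rangle+W$ satisfies $\langle\omega_m\rangle\leq m\leq(1+2W)\langle\omega_m\rangle$. If $|s|=d$ or $|\hat\beta|\geq2\Lambda m$, then $\mu_s=1$ and $|s|\geq d/2$. For small $\theta$, it follows that
\[
\tfrac{d}{dt}|s|\leq Kd\kappa\theta-\kappa d/2\leq-d/4 .
\]
After a further finite time, $|\hat\beta|\leq2\Lambda m$ holds permanently. Hence, $\vartheta\leq2+4W$ and $\chi_s=1$.

\emph{Step 3.} Now $\chi=\chi_\zeta$ and $\iota\leq K\theta\leq\eta$. By Proposition~\ref{prop:trap} and convexity, $\dot\Gamma\leq-\eta$ whenever $\Gamma\geq1-\eta$. Thus, $\Gamma\leq1-\eta$ and $\chi=1$ after a further finite time.

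\emph{Step 4.} At this stage $a=e$. The error obeys \eqref{eq:err}, with $\nu$ in place of $\hat\omega$, plus the two terms
\[
-\kappa\mu_a(e,Le)+\kappa\mu_s\langle\hat\beta\rangle^2(0,\hat\beta).
\]
Neither term increases $z^\top\Pi z$. For the first,
\[
z^\top\Pi(e,Le)=e^\top(\Pi_{11}-\Pi_{12}\Pi_{22}^{-1}\Pi_{21})e\geq0 .
\]
The second is present only if $|\hat\beta|\geq\Lambda\langle\omega_m\rangle$. Since $z=(e,\beta)-(0,\hat\beta)$ and $|(e,\beta)|\leq(W+3)\langle\omega_m\rangle$, the choice of $\Lambda$ then gives $z^\top\Pi(0,\hat\beta)\leq0$.

Therefore, \eqref{eq:lyap} holds with $\sigma=0$ and $|e|\leq2\theta$. For small $\theta$, the error decays exponentially, and all the modifications eventually switch off. This proves (i).

For (ii), the durations of the four steps are bounded on compact sets of initial states, uniformly in the motion. Choose $T$ such that, in all these noise-free runs, $|z(T)|$ is sufficiently small and $\Gamma\leq1-\eta$. On $[0,T]$, the data of a record of size $\sigma$ differ by $O(\sigma)$ from those of the noise-free record with the same $\omega$ and $x(0)$. By Gr\"onwall's inequality, the hypotheses of Proposition~\ref{prop:acc} hold at $T$ for small $\sigma$. That proposition keeps the modifications switched off.
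\end{proof}

\begin{remark}
The theorem is consistent with the obstruction in \cite{bhat}. The state space is Euclidean, and the estimate $\mathcal T^{-1}$ is defined only on an open set, which every solution in (i) and (ii) eventually enters and never leaves. Elsewhere the filter may report any value. The bias is what makes room for this: $SO(3)\times\mathbb{R}^3$ is diffeomorphic to an open subset of $\mathbb{R}^6$, whereas the compact manifold $SO(3)$ does not embed in $\mathbb{R}^3$.
\end{remark}

\section{Minimality of the Proposed Filters}\label{sec:min}

Throughout this section $k\geq1$. We show that the motion of the body can vary all coefficients of $V$ independently, and that all of them affect later estimates.

\subsection{Accessibility}

Along a noise-free record, a correctly initialized filter has $\hat R=R$, $\hat\omega=\omega$ and $\iota=0$. Thus, $\dot R=R\omega^\times$ and \eqref{eq:lock} form a control system on $SO(3)\times\mathcal P_k$, with input $|\omega|\leq W$.

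\begin{proposition}\label{prop:larc}
For all weights and both sensors, the Lie algebra $\mathfrak L$ of this control system has full rank at every point.
\end{proposition}

\begin{proof}
For a function $f(R,z,\lambda)$ that vanishes to second order at $(z,\lambda)=0$, let $\mathsf X_f$ be the vector field $\dot R=0$, $\dot V=-[f(R,z,\nabla V)]$. Direct differentiation shows that the Lie bracket of $\mathsf X_f$ and $\mathsf X_{f'}$ is $-\mathsf X_{\{f,f'\}}$, where $\{f,f'\}=f_z\cdot f'_\lambda-f_\lambda\cdot f'_z$.

The drift of the system is $\mathsf X_h$. The input fields generate the action $(R,V)\mapsto(RO,V(Oe,b))$ of $O\in SO(3)$, and they span the $R$-directions. It remains to obtain the $V$-directions.

\emph{Averaging.} The action pulls the drift back to $\mathsf X_{h^O}$, where
\begin{equation*}
\begin{split}
h^O={}&-\bar p^\top Ob+\tfrac12\bar p^\top OQ_1O^\top\bar p+\tfrac12q^\top Q_2q\\
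&-\tfrac12e^\top OC(RO)O^\top e .
\end{split}
\end{equation*}
The last matrix equals $OQ_3^{-1}O^\top$ for (M), and $C(R)$ for (V). The fields $\mathsf X_{h^O}$ span a finite-dimensional space. Along a one-parameter subgroup, they are entire functions whose Taylor coefficients are multiples of iterated brackets of the drift with an input field. Hence, they belong to $\mathfrak L$.

Integrate them over $SO(3)$ with the weights $O_{ij}$ and $1$. We have $\int O=0$ and $\int O_{ij}O_{mn}=\frac13\delta_{im}\delta_{jn}$. For symmetric $A$, we also have $\int OAO^\top=\frac13(\tr A)I$ and $\int O_{ij}\,OAO^\top=0$. It follows that $\mathfrak L$ contains the fields of the functions
\[
\bar p_ib_j,\qquad h_0=\tfrac12\bar q\,|\bar p|^2+\tfrac12q^\top Q_2q-\tfrac12e^\top C_0e,
\]
where $\bar q=\frac13\tr Q_1$ and $C_0=C_0(R)>0$.

Fix $R$, and let $\mathfrak g$ be the Lie algebra that these functions generate under the Poisson bracket. Let $\mathfrak g_n$ consist of the degree-$n$ parts of those elements of $\mathfrak g$ that have no terms of lower degree. Then $\{\mathfrak g_n,\mathfrak g_{n'}\}\subset\mathfrak g_{n+n'-2}$.

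\emph{Degree two.} The space $\mathfrak g_2$ contains every $p_ib_j$. It is invariant under the bracket with the quadratic part of $h_0$, which is the derivation
\[
e\mapsto\bar qp,\quad p\mapsto C_0e,\quad b\mapsto Q_2q,\quad q\mapsto0 .
\]
Let $U_1$ and $U_2$ be the spaces of linear forms in $(e,p)$ and in $(b,q)$. The derivation is semisimple on $U_1$ and nilpotent on $U_2$. On the products $U_1U_2$, its actions on the two factors are therefore its Jordan components, and each of them preserves $\mathfrak g_2\cap U_1U_2$. Applying them to $p_ib_j$ gives all of $U_1U_2$.

For $v\in U_1$, we have $\{vb_1,vq_1\}=v^2$. For $w\in U_2$, we have $\{e_1w,p_1w\}=w^2$. Thus, $\mathfrak g_2$ contains all quadratic forms.

\emph{Higher degrees.} Since $\bar p=p+\frac12p\times e$ up to cubic terms,
\begin{equation}
\{\bar p_1b_1,\bar p_2b_1\}=-p_3b_1^2+\text{terms of higher degree}. \label{eq:cubic}
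\end{equation}
Hence, $\mathfrak g_3\neq0$, and by (F3) it contains all cubic forms. If $\mathfrak g_{n-1}$ is full, then $\mathfrak g_n$ contains $\{e_1^{n-1},e_1^2p_1\}=(n-1)e_1^n$, and it is full by (F3).

Therefore, each polynomial $f(z)\in\mathcal P_k$ agrees through degree $k+1$ with an element of $\mathfrak g$. The field of that element is $\dot V=-f$.
\end{proof}

\begin{remark}
The cubic term \eqref{eq:cubic} needs both the bias and the non-commutativity of rotations. If the bias is deleted and $Q_1$ is a multiple of the identity, then $h$ has no odd terms, because $|\bar p|^2=|p|^2-\frac14(e\cdot p)^2$.
\end{remark}

\subsection{Effect of $V$ on Later Estimates}

Start $\mathcal F_k$ at $(R_0,\beta_0,V)$. For small $v=(v_1,v_2)\in\mathbb{R}^6$, apply the data
\begin{equation}
\omega_m=\beta_0,\quad y=\bar y\big(R_0\Rot(v_1+\tau v_2)\big),\quad0\leq\tau\leq1. \label{eq:probe}
\end{equation}
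Let $\Phi_V(v)\in\mathbb{R}^6$ be the final estimate, in the fixed chart centered at $(R_0,\beta_0)$. It depends smoothly on $(R_0,V,v)$, and it does not depend on $\beta_0$.

\begin{proposition}\label{prop:obs}
Let $V\neq V'$ lie in $\{\Gamma\leq1\}$. Then $\Phi_V$ and $\Phi_{V'}$ have different Taylor polynomials of degree $k$ at $v=0$. Consequently, for each $r_0>0$, uniformly in $R_0$ and in $|V-V'|\geq r_0$,
\begin{equation}
\max_{|v|\leq\rho}|\Phi_V(v)-\Phi_{V'}(v)|\geq c\rho^k\quad\text{for small }\rho. \label{eq:sep}
\end{equation}
\end{proposition}

\begin{proof}
Solve Hamilton's equations for the data \eqref{eq:probe} backward from the point $\Phi_V(v)$ with zero costate. The resulting initial value $(z_0,\lambda_0)$ is a smooth function of $v$ and $\Phi_V(v)$ alone.

In the moving coordinates of the filter, this solution is $O(|v|)$ and has $r(1)=0$. The derivation of \eqref{eq:r} applies, with $|v|$ in place of $\sigma$, and gives
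\begin{equation}
\lambda_0(v)=\nabla V(z_0(v))+O(|v|^{k+1}). \label{eq:graph}
\end{equation}

We claim that $Dz_0(0)$ is invertible. In the fixed chart, linearize at $v=0$, and subtract the free motion $(v_1+\tau v_2,-v_2)$ from $z$. The difference $w$ satisfies
\[
\dot w=Fw+Q\lambda,\qquad\dot\lambda=-F^\top\lambda+\mathsf Cw,
\]
with $\hat\omega=0$. If $Dz_0(0)v=0$, then $\lambda$ vanishes at both ends, by \eqref{eq:graph}. Since $\frac{d}{d\tau}\lambda\cdot w=\lambda^\top Q\lambda+w^\top\mathsf Cw$, it follows that $\lambda\equiv0$ and $\mathsf Cw\equiv0$. Hence, $w\equiv0$ and $v=0$, which proves the claim.

Suppose now that $\Phi_V-\Phi_{V'}=O(|v|^{k+1})$. Then the two pairs $(z_0,\lambda_0)$ agree to the same order, and \eqref{eq:graph} gives $\nabla(V-V')(z_0(v))=O(|v|^{k+1})$. Since $z_0$ is a local diffeomorphism and $\nabla(V-V')$ has degree at most $k$, we obtain $V=V'$.

Lastly, by compactness, the difference of the Taylor polynomials is bounded below in norm when $|V-V'|\geq r_0$. Its maximum over $|v|\leq\rho$ is then at least $c\rho^k$, while the remainder is $O(\rho^{k+1})$.
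\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:order}
Suppose that Assumption~\ref{as} holds, with sensor (M) or (V) and arbitrary positive definite weights. For each $k\geq1$, there are $c,K,\sigma_0>0$ such that
\[
c\sigma^k\leq\mathcal E_N(\sigma)\leq K\sigma^k
\]
whenever $N_{k-1}\leq N<N_k$ and $0<\sigma\leq\sigma_0$. The upper bound is attained by every filter of order $k-1$ started at $x(0)$ with $\Gamma\leq1$. It is also attained by the globally convergent version of that filter, on compact sets of initial states, as in Theorem~\ref{thm:global}(ii).
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:acc} and Theorem~\ref{thm:global}. For the lower bound, we compare a given $N$-state estimator with $\mathcal F_k$.

For $R=I$ and $\omega=0$, the field \eqref{eq:lock} points into the compact convex set $\{\Gamma\leq1\}$. By Brouwer's theorem, it has a zero $V_*$ there. By Proposition~\ref{prop:larc} and (F1), there is a sequence of constant angular velocities whose durations parametrize a neighborhood of some point $(R_c,V_c)$, reached from $(I,V_*)$. Fix $r_0>0$ such that this neighborhood contains all $(R_c\Rot(e),V)$ for which the coordinates of $e$ and $V-V_c$ lie in $[-r_0,r_0]$.

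For $\rho\leq r_0$, consider the $N_k$-dimensional box
\[
(e,\beta,V-V_c)\in[-\rho,\rho]^6\times[-r_0,r_0]^{N_k-6}.
\]
Let $T$ be large. To each point of the box, associate the noise-free record with bias $\beta$ that rests at $R=I$ and then performs the corresponding maneuver, ending at time $T$. Started at $(I,\beta,V_*)$, the filter $\mathcal F_k$ arrives exactly at $(R_c\Rot(e),\beta,V)$.

The memory of the given estimator at time $T$ is continuous on the box. By (F2), two points on opposite faces produce the same memory. Let $(x,V)$ and $(x',V')$ be the corresponding states of $\mathcal F_k$.

Continue both records on $[T,T+1]$ with the data \eqref{eq:probe} based at $x$, where $|v|\leq\rho$. In the first record the body rests, and in the second it turns at the rate $\beta-\beta'$. Both records have size at most $K\rho$, which is at most $\sigma$ if $\rho$ is a small fixed multiple of $\sigma$. The given estimator returns the same estimates for both, at $T$ and at $T+1$.

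Fix a small $c_1>0$. If $\dist(x,x')\geq c_1\rho^k$, then the estimates of $\mathcal F_k$ at time $T$ differ by at least this amount. Otherwise, the opposite faces belong to a coordinate of $V$, and $|V-V'|\geq r_0$. Replacing $x'$ by $x$ changes the estimate of $\mathcal F_k$ at $T+1$ by at most $Kc_1\rho^k$. By \eqref{eq:sep}, for some $v$, its two estimates at $T+1$ then differ by at least $c\rho^k$.

In either case, for one of the records and one of the two times, the given estimator is at least $c\sigma^k$ away from $\mathcal F_k$. Since $T$ is arbitrarily large, Proposition~\ref{prop:acc} gives $\mathcal E(\sigma)\geq c\sigma^k-K\sigma^{k+1}$. None of these constants depends on the estimator.
\end{proof}

Table~\ref{tab} lists the first cases. The filters of \cite{barrau,fornasier,zamani,aslam}, applied to \eqref{eq:plant}, have 27 states. None of them can achieve $\mathcal E(\sigma)=o(\sigma^2)$, although they may improve constants or transients. Moreover, no $N$-state estimator, for any $N$, reproduces the minimum-energy estimate exactly.

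\begin{table}[tbh]
\centering
\caption{Best possible order for a given number of states.\label{tab}}
\begin{tabular}{ccc}\hline
States $N$ & Order of $\mathcal E_N(\sigma)$ & Attained by\\\hline
6--26 & $\sigma$ & Fixed-gain observer $\mathcal F_0$\\
27--82 & $\sigma^2$ & MEKF\\
83--208 & $\sigma^3$ & $\mathcal F_2$\\
209--460 & $\sigma^4$ & $\mathcal F_3$\\\hline
\end{tabular}
\end{table}

The threshold of 27 states also governs the error relative to the true state. Consider a filter
\begin{equation}
\dot\xi=f(t,\xi,\omega_m,y),\qquad\hat x=o(t,\xi), \label{eq:ode}
\end{equation}
where $f$ and $o$ are $C^1$, and $\xi(0)$ is a continuous function of the nominal initial state. Call it \emph{exact} if $\hat x=x$ along every noise-free record.

Linearize the plant and an exact filter about a noise-free record with $R(0)=I$, keeping $\omega_m$ and $\xi(0)$ fixed. Let $\delta_1$ and $\delta_2$ be unit white noises, and let the measurement noise be white with intensity $Q_3$ for (M) and $w_i^{-1}I$ for (V). Let the initial deviation of the plant be Gaussian with covariance $P_*$, the positive definite equilibrium of \eqref{eq:ric} at rest. All these inputs are independent.

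Denote the resulting error covariance by $\Sigma(t)$. The linearized MEKF, started at $P_*$, is the Kalman--Bucy filter for this model. Its error covariance is the bounded solution $P(t)$ of \eqref{eq:ric}.

\begin{theorem}\label{thm:mse}
Under the hypotheses of Theorem~\ref{thm:order}, there are $c,t_1>0$ with the following property. For every exact filter \eqref{eq:ode} with at most 26 states and every $t\geq t_1$, there is a noise-free record along which
\[
\tr\Sigma(t)\geq\tr P(t)+c .
\]
\end{theorem}

\begin{proof}
Use the box of the preceding proof, with $k=1$ and $T=t-1$. It gives two records with the same $\xi(T)$. Exactness implies $x=x'$, so that $|V-V'|\geq r_0$. Continue both records at rest.

Consider the kernel that maps the measurement noise on $[T,t]$ to the linearized estimate at time $t$. For the filter \eqref{eq:ode}, this kernel $\mathcal K$ is the same for both records. Let $\mathcal K_V$ and $\mathcal K_{V'}$ be the two Kalman--Bucy kernels. Applied to the perturbations in \eqref{eq:probe}, they give $D\Phi_V(0)v$ and $D\Phi_{V'}(0)v$. By Proposition~\ref{prop:obs} and the Cauchy--Schwarz inequality, they are at least $c$ apart in $L^2$. One of them is therefore at least $c/2$ away from $\mathcal K$.

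For that record, the orthogonality principle identifies $\tr\Sigma-\tr P$ with the mean-square difference between the two linear estimates. The measurement noise on $[T,t]$ is independent of the other random inputs. Hence, this mean square is at least a fixed multiple of the squared $L^2$ distance between the kernels.
\end{proof}

\section{Conclusion}

For attitude and bias estimation with full attitude information and a known rate bound, order $k\geq1$ requires exactly $\binom{k+7}{6}-1$ continuous states, and smooth global convergence requires no more. In particular, the MEKF is the smallest filter of its order, no filter of its size has a higher order, and it can be made globally convergent at that size. The lower bounds do not cover memories that depend discontinuously on the data, and we have not evaluated their constants. The numerical behavior of \eqref{eq:glob}, and its extension to unknown rate bounds, remain to be studied.

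\appendices
\section{Supporting Results}

\subsection{Proof of Proposition~\ref{prop:loc}}\label{app:loc}

Divide $[0,t]$ into windows with lengths between one and two. The true path has cost at most $K_0\sigma^2$ on each window.

\emph{Small cost implies small error.} Let a path $x'$ have cost at most $\rho^2$ on a window, where $\rho\geq\sigma$ is small. Put $\Delta=R'R^\top$, and let $b$ be the mean of $\beta'-\beta$ on the window. Then $\beta'-\beta=b+O(\rho)$, and
\[
\dot\Delta=\Delta(-Rb+n)^\times,\qquad\|n\|_{L^2}+\|\Delta-I\|_{L^2}\leq K\rho .
\]
Take a smooth $\varphi\geq0$ with unit integral, supported in a subinterval of fixed length on which $R$ is within $\frac14$ of a constant rotation $R_1$ in operator norm. This is possible by Assumption~\ref{as}. Integration by parts gives $\int\varphi\dot\Delta=O(\rho)$, whereas
\[
\Big\|\int\varphi\,\Delta(Rb)^\times-(R_1b)^\times\Big\|_{\rm op}\leq\big(\tfrac14+K\rho\big)|b| .
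\]
Hence, $|b|\leq K\rho$ and $\|\dot\Delta\|_{L^2}\leq K\rho$. It follows that $\dist(x',x)\leq K\rho$ throughout the window.

\emph{Existence.} A path that costs no more than the true one has a window of cost at most $K_0\sigma^2$. Its bias is bounded on that window, and hence on $[0,t]$. A minimizing sequence is therefore bounded in $H^1$, and weak lower semicontinuity gives a minimizer.

\emph{Every window has small cost.} Call a window bad if the minimizer spends more than $2K_0\sigma^2$ on it. Consider a maximal run of $n$ bad windows, with total cost $S>2K_0n\sigma^2$. On the adjacent windows, where these exist, the minimizer is within $K\sigma$ of the true path.

Replace the minimizer by the true path on the run. On each adjacent window, join the two paths by interpolating $\log\Delta$ and $\beta'-\beta$ linearly between zero and their values at the outer end. This costs at most $K\sigma^2$. By minimality,
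\[
S\leq K_0n\sigma^2+K\sigma^2\leq S/2+K\sigma^2 .
\]
Thus, every window has cost at most $K\sigma^2$, and the first step completes the proof.

\subsection{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

First let $\iota=0$ and $|\hat\omega|\leq W+2$. From \eqref{eq:ric} and \eqref{eq:Pi0},
\begin{align*}
\tfrac{d}{dt}\tr(\Pi_0P)&\leq-\tr P+K|P_{11}|-c|P_{11}|^2+K,\\
\tfrac{d}{dt}\tr\Pi&\leq K|\Pi|-c|\Pi|^2+K .
\end{align*}
Hence, $U=\tr\Pi+\tr(\Pi_0\Pi^{-1})$ satisfies $\dot U\leq-cU+K$. The function $U$ is smooth, convex and proper on the positive definite cone. For large $c_2$, the set $\{U\leq c_2\}$ is therefore a smooth convex body, with $I$ in its interior, and $\dot U<0$ on its boundary. Let $\gamma_2(\Pi-I)$ be its Minkowski functional about $I$.

For $j\geq3$, the part of \eqref{eq:lock} of degree $j$ is
\[
\dot V_j=-\nabla V_j\cdot Az+G_j,\qquad A=F+Q\Pi,
\]
where $G_j$ depends only on $\hat R$ and $V_2,\dots,V_{j-1}$. The polynomial $\hat V_j$ satisfies an equation of the same form, with $A$ replaced by
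\[
\hat A=\big(\tfrac{d}{dt}\Pi^{1/2}+\Pi^{1/2}A\big)\Pi^{-1/2}.
\]
By \eqref{eq:ric}, on $\{\gamma_2\leq1\}$,
\[
\hat A+\hat A^\top=\Pi^{-1/2}(\Pi Q\Pi+\mathsf C)\Pi^{-1/2}\geq cI .
\]
In the Frobenius norm of symmetric tensors, it follows that $\frac{d}{dt}|\hat V_j|\leq-c|\hat V_j|+K_j$ whenever $\gamma_2,\dots,\gamma_{j-1}\leq1$. Define $\gamma_j=|\hat V_j|/c_j$ successively, with $c_j>K_j/c$, and let $\Gamma=\max_j\gamma_j$.

Then $\dot\Gamma<0$ on $\{\Gamma=1\}$. The directional derivative of a convex function is upper semicontinuous, and $f_\zeta$ is continuous. By compactness, $\dot\Gamma\leq-\eta$ persists for $|\Gamma-1|\leq\eta$ and $\iota\leq\eta$, once $\eta$ is sufficiently small.

\begin{thebibliography}{99}
\bibitem{mahony} R. Mahony, T. Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on the special orthogonal group,'' \emph{IEEE Trans. Autom. Control}, vol. 53, 2008.
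\bibitem{lms} E. J. Lefferts, F. L. Markley, and M. D. Shuster, ``Kalman filtering for spacecraft attitude estimation,'' \emph{J. Guid. Control Dyn.}, vol. 5, 1982.
\bibitem{barrau} A. Barrau and S. Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{fornasier} A. Fornasier et al., ``Overcoming bias: Equivariant filter design for biased attitude estimation with online calibration,'' arXiv:2209.12038, 2022.
\bibitem{zamani} M. Zamani, J. Trumpf, and R. Mahony, ``Nonlinear attitude filtering: A comparison study,'' arXiv:1502.03990, 2015.
\bibitem{bhat} S. P. Bhat and D. S. Bernstein, ``A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon,'' \emph{Syst. Control Lett.}, vol. 39, 2000.
\bibitem{batista} P. Batista, C. Silvestre, and P. Oliveira, ``Sensor-based globally asymptotically stable filters for attitude estimation: Analysis, design, and performance evaluation,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
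\bibitem{martin} P. Martin and I. Sarras, ``Global exponential attitude and gyro bias estimation from vector measurements,'' in \emph{Geometric Science of Information}, 2017, pp. 345--351.
\bibitem{berkane} S. Berkane, A. Abdessameud, and A. Tayebi, ``A globally exponentially stable hybrid attitude and gyro-bias observer,'' in \emph{Proc. IEEE CDC}, 2016, pp. 308--313.
\bibitem{stovner} B. N. Stovner, T. A. Johansen, T. I. Fossen, and I. Schj{\o}lberg, ``Attitude estimation by multiplicative exogenous Kalman filter,'' \emph{Automatica}, vol. 95, 2018.
\bibitem{jensen} K. J. Jensen, ``Generalized nonlinear complementary attitude filter,'' arXiv:1110.0274, 2011.
\bibitem{aslam} F. Aslam, M. F. Haydar, and S. Akhtar, ``Geometric nonlinear filtering with almost global convergence for attitude and bias estimation on the special orthogonal group,'' arXiv:2503.08255, 2025.
\bibitem{mortensen} R. E. Mortensen, ``Maximum-likelihood recursive nonlinear filtering,'' \emph{J. Optim. Theory Appl.}, vol. 2, 1968.
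\bibitem{krener15} A. J. Krener, ``Minimum energy estimation and moving horizon estimation,'' in \emph{Proc. IEEE CDC}, 2015.
\bibitem{breiten} T. Breiten, J. Ramme, and J. Schr\"oder, ``Approximations of the Mortensen observer using higher order extended Kalman filters,'' arXiv:2604.25643, 2026.
\bibitem{kurisaki} M. Kurisaki, ``Finite-dimensional recursions for small-noise expansions in nonlinear filtering,'' arXiv:2609.18229, 2026.
\bibitem{hijab} O. Hijab, ``Minimum energy estimation,'' Ph.D. dissertation, Univ. of California, Berkeley, 1980.
\bibitem{hms} M. Hazewinkel, S. I. Marcus, and H. J. Sussmann, ``Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem,'' \emph{Syst. Control Lett.}, vol. 3, 1983.
\bibitem{emerson} J. Emerson, ``Finite realizations and effective memory in nonlinear quantum filtering,'' arXiv:2609.09663, 2026.
\bibitem{devore} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol. 63, 1989.
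\bibitem{bernard} P. Bernard, V. Andrieu, and L. Praly, ``Expressing an observer in preferred coordinates by transforming an injective immersion into a surjective diffeomorphism,'' \emph{SIAM J. Control Optim.}, vol. 56, 2018.
\bibitem{astolfi} D. Astolfi, R. Postoyan, and D. Ne\v{s}i\'c, ``Uniting observers,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{krener74} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol. 12, 1974.
\bibitem{hw} W. Hurewicz and H. Wallman, \emph{Dimension Theory}. Princeton Univ. Press, 1941.
\bibitem{fh} W. Fulton and J. Harris, \emph{Representation Theory: A First Course}. Springer, 1991.
\end{thebibliography}

\end{document}
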